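\documentclass[10pt,onecolumn,notitlepage,aps,pra,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A speed limit for funding interacting research units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agency splits a fixed budget among $N$ research units and observes, after each grant call, the output credited to each of them. We ask how many calls it needs to reach a fraction $\rho$ of the maximum total productivity, when the latter is an unknown concave, non-decreasing function of all the budgets together. We assume that individual budgets are not capped, and that each group of units is credited with at least a fraction $\theta$ of the output that would be lost without it. We prove that the worst-case number of calls is of order $\log N$ for every fixed $\rho<\theta/(1+\theta)$, and of order $N$ for every fixed $\rho$ strictly between this threshold and $1$. For units that merely compete ($\theta=1$) and $\rho<1/2$, the number is $(1+o(1))\ln N/[(1-2\rho)\ln\frac{1-\rho}{\rho}]$. It is attained by a damped version of the ``rule of three'' of Navascu\'es and Budroni. The lower bounds hold for all adaptive randomized policies, even without noise. We also give a guarantee for a variant of the rule under statistical noise and slow drift.
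\end{abstract}

\maketitle

\section{Introduction}

Many countries distribute part of their research budget according to past performance \cite{Hicks}. An agency that does so is running a slow experiment: it chooses a budget, waits some years, sees what each recipient has produced, and chooses again. The value of a funding policy therefore depends on how many grant calls it takes to find a good allocation.

Navascu\'es and Budroni \cite{NB} gave this problem a mathematical form. In their model, each of $N$ research units turns its own funds into output through an unknown concave function. They proposed \emph{the rule of three}, under which funds are proportional to the output of the previous term. They showed that, under regularity conditions, it converges to a configuration with at least half of the optimal productivity. They also gave a gradient scheme that approaches the optimum itself. The factor $1/2$ thus appears in their work as the price of simplicity.

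These results require independent units. Real units compete for the same people, race for the same theorems and write papers together. In Sect.~VIII\,A of \cite{NB}, the authors point out that a realistic model needs a joint productivity function $g(x_1,\dots,x_N)$. They observe that estimating its gradient one unit at a time takes of the order of $N$ calls, and they leave the problem there. Is this delay unavoidable? If it is, what can be achieved in less time, and by which policy?

In this paper we answer these questions for concave, non-decreasing $g$ and uncapped budgets. We assume that every group of units is credited with at least a fraction $\theta$ of the output that would be lost without it. Pure competition corresponds to $\theta=1$, and collaborations of up to $d$ units to $\theta=1/d$. We find a sharp transition at the efficiency $\theta/(1+\theta)$. Any fixed lower efficiency takes $\Theta(\log N)$ calls. Any fixed higher one, short of $1$, takes $\Theta(N)$ calls.

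Below the threshold, it is enough to renew part of each grant and to distribute the remaining money by the rule of three. For $\theta=1$, \emph{no policy has a better worst-case time, even in the leading constant}. So, once units compete, the factor $1/2$ limits every policy that must work in $o(N)$ calls.

Several ingredients come from earlier work. The constant $1/2$ is familiar from Vetta's valid utility games \cite{Vetta}, and extends to no-regret play by Roughgarden's smoothness argument \cite{Rough}. Those results bound the quality of equilibria and of learning dynamics, but do not limit what a planner could learn. Computational barriers to welfare maximization by no-regret learners are given in \cite{AKS}; our barriers are informational. The damped rule coincides with the Prod, or Soft-Bayes, update of online learning \cite{Prod,SB}. The regret bounds of \cite{SB} against mixtures grow polynomially with the number of relevant experts or with the largest gradient, and we can afford neither. Our logarithmic lower bound adapts Nemirovski's method of hidden hyperplanes \cite{Nem,DG}, and its constant recalls that of searching with lies \cite{Rivest}. The linear one is related to lower bounds for adaptive sensing \cite{ACD} and for value queries to additive functions \cite{BDK}. Here, however, each query returns $N$ exact numbers, tied to the objective by $2^N$ inequalities.

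Sect.~\ref{model} introduces the model, and Sect.~\ref{problem} the allocation problem and the inequality behind the threshold. The main theorems are in Sect.~\ref{policies}. Sect.~\ref{noise} treats noise and time dependence, and Sect.~\ref{discuss} the limits of our results. The theorems are proved in the appendices.

\section{Interacting productivity functions: definition and properties}
\label{model}

We set the total budget to $1$. For a vector $x$ and a set of units $H$, we write $x(H)=\sum_{i\in H}x_i$ and $|x|=\sum_ix_i$. We denote by $x^{\setminus H}$ the vector $x$ with the coordinates in $H$ set to zero. The feasible budgets form the set $B=\{x\geq0:|x|\leq1\}$.

Under the budget $x\in B$, unit $i$ is credited with an output $g_i(x)\geq0$, and the total productivity is $g(x)=\sum_ig_i(x)$. We call $(g_1(x),\dots,g_N(x))$ the \emph{report} at $x$. Given $0<\theta\leq1$, we say that the system is \emph{$\theta$-fair} if:
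\begin{itemize}
\item[(a)] $g$ is continuous, concave and non-decreasing, with $g(0)=0$ and $g^\star\equiv\max_Bg>0$;
\item[(b)] for every $x\in B$ and every set of units $H$,
\begin{equation}
\sum_{i\in H}g_i(x)\geq\theta\left[g(x)-g(x^{\setminus H})\right].
\label{fair}
\end{equation}
\end{itemize}
We assume no smoothness and no Lipschitz bound, and the individual functions $g_i$ may be irregular. For $\theta=1$, condition (b) says that no group of units would produce less if all the others were defunded. In the language of cost sharing, the report lies in the core.

\subsection*{Examples}

\emph{Independent units.} If $g_i$ depends only on $x_i$ and vanishes at $0$, as in \cite{NB}, then (\ref{fair}) is an equality with $\theta=1$.

\emph{Competition.} Suppose that the units also need scarce resources, such as gifted group leaders or tractable open problems, available in amounts $Z\in\mathbb{R}_+^n$. With funds $x_i$ and resources $z_i\geq0$, unit $i$ produces $u_i(x_i,z_i)\geq0$. Let $u_i$ be continuous, concave, non-decreasing, and zero when $x_i=0$. If the resources go where they are most productive, then
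\[
g(x)=\max\Big\{\sum_iu_i(x_i,z_i):\sum_iz_i\leq Z\Big\}.
\]
This function is concave. When $H$ is defunded, the other units can keep the resources they had, so the system is $1$-fair.

\emph{Collaboration.} Let $g=\sum_Cu_C$, where each project $C$ involves at most $d$ units. Its output $u_C$ is a continuous, concave, non-decreasing function of their funds that vanishes at $0$, and is shared equally among them. Defunding $H$ destroys at most the projects that meet $H$, and $H$ holds at least $1/d$ of the credit for each of them. The system is $(1/d)$-fair.

\section{The problem of fund allocation}
\label{problem}

A \emph{policy} chooses the budget $x^k\in B$ of the $k$th call as a measurable function of the earlier reports and of a random seed. It may depend on $N$, $\theta$ and the target efficiency. It may use unlimited memory and computation, and it reads the reports with infinite precision.

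We say that a policy \emph{reaches $\rho$ within $T$ calls} if $g(x^k)\geq\rho g^\star$ for some $k\leq T$. Since the agency sees $g(x^k)$, it can keep its best budget from then on. Let $T_N(\rho,\theta)$ be the least $T$ such that some policy does this, with probability at least $1/2$, in every $\theta$-fair system of $N$ units. Our goal is to compute this quantity.

Fix an optimal budget $b$ with $|b|=1$, and let $a_i=g_i(b)/g^\star$, so that $|a|=1$. For a budget $x$ with positive entries we have $g(x)\geq g^\star\min_ix_i>0$. Define its efficiency $G$ and the \emph{relative rates} $r_i$ by
\[
G=\frac{g(x)}{g^\star},\qquad r_i=\frac{g_i(x)}{x_i\,g(x)}.
\]
The agency knows the rates, but it does not know $a$, $b$ or $G$.

\begin{lemma}
\label{key}
In a $\theta$-fair system, every $x\in B$ with positive entries satisfies
\begin{equation}
\theta(1-G)\leq\sum_i\min\{a_i,\;G\,b_ir_i\}.
\label{keyEq}
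\end{equation}
\end{lemma}

\begin{proof}
Take $g^\star=1$. Suppose first that $|x|<1$, and let $u$ be a supergradient of $g$ at $x$. By monotonicity, $u\geq0$. Since $g(x^{\setminus\{i\}})\leq g(x)-u_ix_i$, condition (\ref{fair}) gives $\theta u_i\leq g_i(x)/x_i=Gr_i$. If $|x|=1$, take for $u$ a limit point of supergradients at $tx$ as $t\uparrow1$. These are non-negative and, by the same inequality, bounded by $1/(tx_i)$ in coordinate $i$. By continuity, $u$ is a non-negative supergradient at $x$, and again $\theta u_i\leq Gr_i$.

For any $H$, condition (\ref{fair}) at $b$ and concavity give
\begin{equation}
1-\frac{a(H)}{\theta}\leq g(b^{\setminus H})\leq g(x)-u\cdot x+\sum_{i\notin H}u_ib_i.
\label{split}
\end{equation}
Drop the term $-u\cdot x$, multiply by $\theta$ and choose $H=\{i:a_i\leq Gb_ir_i\}$.
\end{proof}

If all the rates equal $1$, as at a positive fixed point of the rule of three, then (\ref{keyEq}) gives $G\geq\theta/(1+\theta)$. With interactions, however, we have no convergence theorem, and the rates can be huge in one term and zero in the next. What saves us is the minimum in (\ref{keyEq}). It shows that a poor efficiency cannot be blamed on a few enormous rates: a sizable part of the optimal community must be doing better than average.

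\section{Funding policies}
\label{policies}

Under the plain rule of three, a unit that is scooped in one term may lose its funds forever. We therefore consider the \emph{damped rule of three},
\begin{equation}
x_i^1=\frac1N,\qquad x_i^{k+1}=(1-\eta)\,x_i^k+\eta\,\frac{g_i(x^k)}{\sum_jg_j(x^k)},
\label{rule}
\end{equation}
with $0<\eta<1$. Its speed is governed by the binary relative entropy
\[
D(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.
\]

\begin{theo}
\label{upper}
Let $N\geq2$ and $0<\rho<\theta/(1+\theta)$, and set $\eta=\theta-\rho/(1-\rho)$. In every $\theta$-fair system, the rule (\ref{rule}) reaches $\rho$ within
\[
\left\lceil\frac{\ln N}{D\big(\theta(1-\rho)\,\|\,\rho\big)}\right\rceil
\]
calls.
\end{theo}

The proof is in Appendix~\ref{appUpper}. For instance, let $1000$ units compete. With $\eta=2/3$, the rule reaches a quarter of the optimum within $13$ calls. With $\eta=1/2$, it reaches a third within $30$ calls. The rule uses only the last term's data, so one might expect a more elaborate policy to be much faster. That is not so.

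\begin{theo}
\label{lower}
Fix $\theta$, $0<\rho<\theta/(1+\theta)$ and $0<\varepsilon<1$. For every policy there is a $\theta$-fair system of $N$ units in which the policy reaches $\rho$ within
\[
(1-\varepsilon)\,\frac{\ln N}{D\big(1-\rho\,\|\,\rho/\theta\big)}
\]
calls with probability $o(1)$ as $N\to\infty$, uniformly over policies.
\end{theo}

Hence $T_N(\rho,\theta)=\Theta(\log N)$ below the threshold. For $\theta=1$ the two constants agree:
\begin{equation}
T_N(\rho,1)=(1+o(1))\,\frac{\ln N}{(1-2\rho)\ln\frac{1-\rho}{\rho}},\qquad0<\rho<\frac12.
\label{law}
\end{equation}

The proof, in Appendix~\ref{appLower}, also suggests why so simple a rule is optimal. In the hard systems for $\theta=1$, a few hidden units can do work that nobody else can. In each term, one of them gets substantial credit with probability about $1-\rho$, and an ordinary unit with probability about $\rho$. The rule (\ref{rule}) then multiplies the funds of credited units by about $(1-\rho)/\rho$, and those of the others by about $\rho/(1-\rho)$. These are the likelihood ratios of Bayes' rule.

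Above the threshold, the reports cease to be of much help.

\begin{theo}
\label{linear}
Fix $\theta$ and $\theta/(1+\theta)<\rho<1$. There are constants $c,C>0$ such that, for all large $N$,
\[
cN\leq T_N(\rho,\theta)\leq CN.
\]
\end{theo}

See Appendix~\ref{appLinear} for the proof. The delay anticipated in \cite{NB} is thus real, and its order is exactly $N$. Together, the three theorems exhibit a long plateau. If $T/\ln N\to\infty$ and $T/N\to0$, the best efficiency that can be guaranteed within $T$ calls tends to $\theta/(1+\theta)$.

Taking $\theta$ small, we also see that some assumption like (b) is necessary. Without one, no constant efficiency can be guaranteed in $o(N)$ calls.

\section{Probabilistic time-dependent productivity functions}
\label{noise}

When outputs fluctuate and systems evolve, the agency cannot simply keep its best past budget. The natural figure of merit is then the average efficiency.

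Let term $k$ have its own $\theta$-fair system, fixed in advance, with vectors $a^k,b^k$ as in Sect.~\ref{problem}. Let $G_k$ be the efficiency of $x^k$ in that system, let $g_i^k$ be the report at $x^k$, and put $g^k=\sum_ig_i^k$. We measure the drift by a number $\Delta$ such that
\[
\sum_{k<T}\|a^{k+1}-a^k\|_1\leq T\Delta,\qquad\sum_{k<T}\|b^{k+1}-b^k\|_1\leq T\Delta.
\]
The agency sees only random scores $\hat g_i^k\geq0$, with sum $\hat g^k>0$. Conditionally on the past, we assume that
\begin{equation}
\E\,\hat g_i^k=g_i^k,\qquad\E\,(\hat g_i^k)^2\leq V(g_i^k)^2,\qquad\E\,\hat g_i^k\hat g^k\leq\kappa\,g_i^kg^k.
\label{moments}
\end{equation}
Suppose, for example, that the errors are independent, with relative variance at most $v$, and that no unit accounts for more than a fraction $\zeta$ of the output. Then we can take $V=1+v$ and $\kappa=1+v\zeta$.

To let forgotten units recover, we give everyone a small basic grant, as in the fixed-share method \cite{HW}:
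\begin{equation}
x_i^1=\frac1N,\qquad x_i^{k+1}=\frac{x_i^k+\beta\,\hat g_i^k/\hat g^k+\beta^2/N}{1+\beta+\beta^2},\qquad0<\beta\leq1.
\label{ruleNoise}
\end{equation}

\begin{theo}
\label{robust}
Under these assumptions, the policy (\ref{ruleNoise}) satisfies
\[
\frac1T\sum_{k=1}^T\E\,G_k\geq\frac{\theta}{\theta+\kappa(1+\epsilon)}-\frac{\beta V(1+\epsilon)}{\theta},
\qquad\epsilon=\beta+\frac{1/T+\Delta}{\beta}\ln\frac{3N}{\beta^2}.
\]
\end{theo}

The proof is in Appendix~\ref{appNoise}. For fixed $\theta$ and $V$, with $\kappa$ close to $1$ and a suitable $\beta$, the average efficiency is therefore close to $\theta/(1+\theta)$ or better, provided that $(1/T+\Delta)\ln N$ is small.

\section{Discussion}
\label{discuss}

\subsection{Partial evaluators}

The proof of Theorem~\ref{upper} uses only that each report received is non-negative, sums to $g(x^k)$ and satisfies (\ref{fair}). An adversary may choose the report anew in each term. Suppose, for instance, that evaluators multiply each unit's score by a factor between $1$ and $K$, at their discretion. After rescaling, the scores form a $(\theta/K)$-fair report, and the rule (\ref{rule}) is blind to rescaling. Theorem~\ref{upper} then applies with $\theta/K$ in place of $\theta$, although the agency may no longer recognize its best call. This gives a limited answer to the concern about partial evaluation raised in Sect.~VII of \cite{NB}.

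\subsection{What remains open}

For $\theta<1$, the constants in Theorems~\ref{upper} and \ref{lower} differ. We also do not determine $T_N$ exactly at the threshold. Our lower bounds are asymptotic and concern the worst case, so particular communities may be much easier to fund. In the systems behind Theorem~\ref{lower}, the individual credits are discontinuous in $x$, and a smaller constant may be possible for more regular ones. Finally, we have not treated individual budget caps, or units that time their publications strategically.

\section{Conclusion}

We have determined the order of the number of grant calls needed to fund a $\theta$-fair system, for every fixed efficiency in $(0,1)$ other than $\theta/(1+\theta)$. Below that value the cost is logarithmic in the number of units, and for competing units a damped rule of three has the best possible leading constant. Above it, the cost is linear. An agency that has time for only $o(N)$ calls therefore cannot raise the limiting worst-case guarantee with a cleverer formula. It can raise it by increasing $\theta$, that is, by crediting more of each result to those without whom it would not exist.

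\appendix

\section{Proof of Theorem \ref{upper}}
\label{appUpper}

Put $p=\theta(1-\rho)$ and $q=\rho$, so that $0<q<p<1$. Let $\beta=\eta/(1-\eta)=(p-q)/(1-p)$. The rule reads $x_i^{k+1}=x_i^k(1+\beta r_i^k)/(1+\beta)$. Since $x_i^1=1/N$ and $x_i^{T+1}\leq1$, every unit satisfies
\begin{equation}
\sum_{k=1}^T\ln(1+\beta r_i^k)\leq\ln N+T\ln(1+\beta).
\label{telescope}
\end{equation}

Define $\Lambda(0)=0$ and, for $t>0$,
\[
\Lambda(t)=\frac1{\ln(1+\beta/t)}=\frac1\beta\int_0^1t^{1-s}(t+\beta)^s\,ds.
\]
Weighted geometric means are concave, so $\Lambda$ is concave and increasing on $[0,\infty)$. Moreover,
\begin{equation}
\min\{1,tr\}\leq\Lambda(t)\ln(1+\beta r)\qquad\text{for all }t,r\geq0.
\label{chord}
\end{equation}
Indeed, for $t>0$ the right-hand side is concave and increasing in $r$. It equals $0$ at $r=0$ and $1$ at $r=1/t$.

Suppose that $g(x^k)<\rho g^\star$ for all $k\leq T$. For the units with $a_i>0$, put $t_i=qb_i/a_i$. By Lemma~\ref{key} and (\ref{chord}),
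\[
p<\sum_{i:a_i>0}a_i\min\{1,t_ir_i^k\}\leq\sum_{i:a_i>0}a_i\Lambda(t_i)\ln(1+\beta r_i^k).
\]
Since $\sum_ia_it_i\leq q$, Jensen's inequality gives $\sum_ia_i\Lambda(t_i)\leq\Lambda(q)$. Summing over $k$ and using (\ref{telescope}), we obtain
\[
T\left[p\ln(1+\beta/q)-\ln(1+\beta)\right]<\ln N.
\]
Now $1+\beta=\frac{1-q}{1-p}$ and $1+\beta/q=\frac{p(1-q)}{q(1-p)}$, so the bracket equals $D(p\|q)$. Thus $T<\ln N/D(p\|q)$, which proves the theorem. \hfill$\square$

\section{Two tools for the lower bounds}
\label{appTools}

The first lemma builds fair systems. Its idea is to include some routine output, which any unit could have produced, and to use the credit for it as camouflage.

\begin{lemma}
\label{pool}
Let $h>0$ be continuous, concave and non-decreasing, and put $g(x)=\min\{2|x|,h(x)\}$. Suppose that, at some $x\in B$, a vector of \emph{shares} $\phi$ satisfies
\begin{equation}
0\leq\phi\leq2x,\qquad|\phi|\leq h(x),\qquad\phi(H)\geq\theta\left[h(x)-h(x^{\setminus H})\right]\text{ for all }H.
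\label{shares}
\end{equation}
Then the point of the segment from $\phi$ to $2x$ whose coordinates sum to $g(x)$ is a report satisfying (\ref{fair}).
\end{lemma}

\begin{proof}
The point exists because $|\phi|\leq g(x)\leq2|x|$. Call it $f$, so that $\phi\leq f\leq2x$. If $g(x^{\setminus H})=2x(H^c)$, then
\[
g(x)-g(x^{\setminus H})\leq g(x)-f(H^c)=f(H).
\]
Otherwise $g(x^{\setminus H})=h(x^{\setminus H})$, and
\[
g(x)-g(x^{\setminus H})\leq h(x)-h(x^{\setminus H})\leq\phi(H)/\theta\leq f(H)/\theta.\qedhere
\]
\end{proof}

A single exact real number could reveal a whole system. The second lemma shows that a random perturbation of the system, drawn once, prevents this.

\begin{lemma}
\label{measure}
Let $s\in\{0,1\}^N$ have independent entries. Let $\xi$ be an independent vector of i.i.d.\ centered Gaussians of variance $\omega^2$. A deterministic procedure adaptively chooses $M$ vectors $v_j$, where $1\leq M\leq N$, and learns each $v_j\cdot(s+\xi)$. It then outputs $y\in[0,1/m]^N$, with $|y|\leq1$, supported on indices $i$ with $P(s_i=1)\leq\tau$. Then
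\[
P\big(y\cdot s\geq\nu,\ \|\xi\|_\infty\leq1\big)\leq\left(\frac{4eN}{M\omega^2}\right)^{M/2}e^{-m(\nu-2\tau)}.
\]
\end{lemma}

\begin{proof}
By Gram--Schmidt we may take the $v_j$ orthonormal. If a vector lies in the span of the earlier ones, we replace it by a new direction, which only gives the procedure more information. Let $z\in\mathbb{R}^M$ collect the outcomes. Given $s$ and $z_1,\dots,z_{j-1}$, the outcome $z_j$ is Gaussian with variance $\omega^2$. Hence, given $s$, the density of $z$ is at most $(2\pi\omega^2)^{-M/2}$.

If $\|\xi\|_\infty\leq1$, then $\|z\|_2\leq\|s+\xi\|_2\leq2\sqrt N$. By Fubini's theorem, the probability in question is at most
\[
(2\pi\omega^2)^{-M/2}\int_{\|z\|_2\leq2\sqrt N}P_s\big(y(z)\cdot s\geq\nu\big)\,dz.
\]
The ball has volume at most $(8\pi eN/M)^{M/2}$. For a fixed admissible $y$, the inequality $e^t-1\leq2t$ on $[0,1]$ gives $\E e^{my\cdot s}\leq e^{2\tau m}$. By Markov's inequality, the integrand is at most $e^{-m(\nu-2\tau)}$.
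\end{proof}

Both lower bounds use the following random data, for parameters $m$, $\omega$ and $0<\sigma\leq1/4$ to be chosen. Each unit is a \emph{star} ($s_i=1$) independently with probability $m/N$, and $S$ is the set of stars. With $\xi$ as in Lemma~\ref{measure}, we put
\[
w_i=s_i+\sigma+\xi_i,\qquad y_i=y_i(x)=\min\{x_i,1/m\}.
\]
When $\|\xi\|_\infty\leq\sigma$, we have $s_i\leq w_i\leq s_i+2\sigma$.

We will bound the success probability of a policy averaged over the data, conditioned on an event on which the system is $\theta$-fair. Some fixed system then obeys the same bound. When we run a policy on data for which our formulas do not define a report, we feed it the zero vector.

\section{Proof of Theorem \ref{lower}}
\label{appLower}

\subsection{The system}

Let $D_0=D(1-\rho\|\rho/\theta)$ and $T=\lfloor(1-\varepsilon)\ln N/D_0\rfloor$. For small $\sigma>0$, put
\[
c=\rho-6\sigma,\qquad p=1-c,\qquad q=c/\theta,\qquad
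D'=(p+\sigma)\ln\frac pq+(1-p-\sigma)\ln\frac{1-p}{1-q}.
\]
As $\sigma\to0$, $D'\to D_0$. Fix $\sigma$ so small that $0<q<p<p+\sigma<1$ and $(1-\varepsilon)D'\leq(1-\varepsilon/2)D_0$. Set
\[
m=N^{\varepsilon/4},\qquad\omega=1/N,\qquad\mu=(\ln N)^{-2},\qquad\nu=(\ln N)^{-4}.
\]
Throughout, $N$ is large. Given $S$, draw sets of units $F_1,\dots,F_T$. Independently for each $i$ and $k$, unit $i$ belongs to $F_k$ with probability $p$ if it is a star, and with probability $q$ otherwise.

We use a quadratically smoothed minimum \cite{Nesterov}. For $\ell\in\mathbb{R}^T$, let
\[
\psi(\ell)=\min_\lambda\left\{\lambda\cdot\ell+\frac\mu2\|\lambda\|_2^2\right\},
\]
where $\lambda$ ranges over probability vectors. From now on $\lambda$ denotes the unique minimizer. We need three facts.
\begin{itemize}
\item[(P1)] $\psi$ is concave and non-decreasing, $\min_k\ell_k\leq\psi(\ell)\leq\min_k\ell_k+\mu/2$, and $\psi(\ell)-\psi(\ell-d)\leq\max_kd_k$.
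\item[(P2)] If $\lambda_k>0$, then $\ell_k\leq\ell_j+\mu$ for all $j$.
\item[(P3)] $\psi(\ell)-\psi(\ell-d)\leq\lambda\cdot d+\|d\|_2^2/(2\mu)$.
\end{itemize}
The first is immediate from the definition. The second follows from the optimality condition $\ell_k+\mu\lambda_k\leq\ell_j+\mu\lambda_j$. For the third, strong convexity gives $\lambda'\cdot\ell+\frac\mu2\|\lambda'\|_2^2\geq\psi(\ell)+\frac\mu2\|\lambda'-\lambda\|_2^2$ for every probability vector $\lambda'$. Subtract $\lambda'\cdot d$ and complete the square.

The total productivity is defined by
\[
\ell_k(x)=\sum_{i\in F_k}w_iy_i+2k\mu,\qquad h(x)=c+4\sigma+\psi(\ell(x)),\qquad g(x)=\min\{2|x|,h(x)\}.
\]
Call the data \emph{typical} if $\|\xi\|_\infty\leq\nu$, $|S|\geq m/2$ and, for all $k$,
\[
|S\setminus F_k|\leq(c+\sigma)m,\qquad|S\cap F_k|\geq(p-\sigma)\max\{m,|S|\}.
\]
By Gaussian and Chernoff tail bounds, the data are typical with probability $1-o(1)$. For typical data, $g$ satisfies assumption (a). Moreover, the budget that gives $1/\max\{m,|S|\}$ to each star has $2|x|\geq1$ and $h\geq c+4\sigma+p-\sigma\geq1$. Hence $g^\star\geq1$.

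\subsection{The reports}

Assume typical data. Call a budget $x$ \emph{uninformed} if
\begin{equation}
y(S)\leq\nu\qquad\text{and}\qquad y(F_k)\leq q+\sigma\ \text{ whenever }\lambda_k>0,
\label{uninformed}
\end{equation}
where $\lambda$ is the minimizer for $\ell(x)$. We define the reports through Lemma~\ref{pool}, with the shares
\begin{align}
\phi_i&=\theta y_i\Big(3\sigma+\sum_{k:\,i\in F_k}\lambda_k\Big)&&\text{if $x$ is uninformed},\label{blind}\\
\phi_i&=w_iy_i&&\text{otherwise}.\label{open}
\end{align}
In both cases $0\leq\phi\leq2x$. We check the other two conditions in (\ref{shares}).

For the shares (\ref{open}), every $k$ satisfies
\[
|\phi|\leq\ell_k+|S\setminus F_k|/m+2\sigma\leq\ell_k+c+3\sigma,
\]
so $|\phi|\leq h(x)$. Defunding $H$ lowers each $\ell_k$ by at most $\phi(H)$. By (P1), it lowers $h$ by at most $\phi(H)$.

For the shares (\ref{blind}), condition (\ref{uninformed}) gives $|\phi|\leq\theta(q+4\sigma)\leq c+4\sigma\leq h(x)$. Write $\ell(x)-\ell(x^{\setminus H})=d+d'$, where $d_k=y(F_k\cap H\cap S)$ and $0\leq d'_k\leq2\sigma y(H)$. We have $\|d\|_2^2\leq T\nu\,y(H)\leq2\mu\sigma\,y(H)$, because $T\nu/\mu\to0$. Apply (P3) to $d$ and then (P1) to $d'$:
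\[
h(x)-h(x^{\setminus H})\leq\sum_k\lambda_k\,y(F_k\cap H)+3\sigma y(H)=\phi(H)/\theta.
\]
The system is therefore $\theta$-fair.

\subsection{A simulated run}

We first run the policy against simulated reports. At call $t$, we compute only $\ell_1(x^t),\dots,\ell_t(x^t)$. We obtain $\psi$ and $\lambda$ from these $t$ numbers alone, and we build the report from the shares (\ref{blind}), whether or not $x^t$ is uninformed. This run has two properties:
\begin{itemize}
\item[(i)] The budget $x^t$ depends only on the seed, on $w$ and on $F_1,\dots,F_{t-1}$.
\item[(ii)] Given the seed and all the sets $F_k$, the run depends on $(s,\xi)$ only through at most $T^2$ adaptive linear measurements of $s+\xi$.
\end{itemize}
Write $y^t=y(x^t)$. We claim that, with probability $1-o(1)$,
\begin{equation}
y^t(S)\leq\nu\qquad\text{and}\qquad\big|\,y^t(F_k)-q|y^t|\,\big|\leq2\nu\qquad\text{for all }t\leq k\leq T.
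\label{claim}
\end{equation}

Let $U$ be the set of units that belong to more than $(p+\sigma)T$ of the sets $F_k$. By Hoeffding's inequality, $\E|S\cap U|\leq me^{-2\sigma^2T}$. Since $T$ is of order $\ln N$, Markov's inequality gives $|S\cap U|\leq m\nu/2$ with probability $1-o(1)$. In that case $y^t(S\cap U)\leq\nu/2$ for all $t$.

Now condition on the seed and on all the $F_k$. The $s_i$ remain independent, and $\xi$ remains an independent Gaussian vector. The likelihood ratio for a unit to be a star increases with the number of sets containing it. So, for $i\notin U$, Bayes' rule bounds the conditional probability that $s_i=1$ by
\[
\frac m{N-m}\,e^{TD'}\leq2N^{\varepsilon/4-1}N^{1-\varepsilon/2}=\frac2m.
\]
By (ii), Lemma~\ref{measure} applies to the restriction of $y^t$ to $U^c$, with $M=T^2$ and $\tau=2/m$. It yields
\[
P\big(y^t(S\setminus U)\geq\nu/2,\ \|\xi\|_\infty\leq1\big)\leq(4eN^3)^{T^2/2}\,e^{4-m\nu/2}.
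\]
This is $o(1/T)$, because $m$ is a power of $N$. A union bound over $t$ proves the first part of (\ref{claim}).

For the second part, condition instead on the seed, $s$, $\xi$ and $F_1,\dots,F_{t-1}$. By (i), this fixes $y^t$. For $k\geq t$, the quantity $y^t(F_k\setminus S)$ is then a sum of independent variables, with mean $q\,y^t(S^c)$. Since $\sum_i(y_i^t)^2\leq1/m$, Hoeffding's inequality shows that it deviates from its mean by more than $\nu$ with probability at most $2e^{-2m\nu^2}=o(1/T^2)$. The stars contribute $|y^t(F_k\cap S)-q\,y^t(S)|\leq y^t(S)\leq\nu$. A union bound over $t$ and $k$ completes the proof of (\ref{claim}).

\subsection{The simulated run is the real one}

Suppose that the data are typical and that (\ref{claim}) holds. Fix $t$, and evaluate the real system at the simulated budget $x^t$. For every $k$,
\begin{equation}
|\ell_k-\sigma y^t(F_k)-2k\mu|\leq y^t(S)+\|\xi\|_\infty\leq2\nu.
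\label{levels}
\end{equation}
For $k>t$, equations (\ref{claim}) and (\ref{levels}) give $\ell_k-\ell_t\geq2\mu-8\nu>\mu$. By (P2), $\lambda_k=0$ for all $k>t$. The real $\psi$ and $\lambda$ thus coincide with the simulated ones.

If $\lambda_k>0$, then (P2), (\ref{claim}) and (\ref{levels}) give
\[
\sigma y^t(F_k)\leq\ell_k+2\nu\leq\ell_t+\mu+2\nu\leq\sigma(q+2\nu)+(2T+1)\mu+4\nu.
\]
Since $T\mu\to0$, it follows that $y^t(F_k)\leq q+\sigma$. So $x^t$ is uninformed, and the real report equals the simulated one. By induction on $t$, the two runs coincide. Finally, (P1) and (\ref{levels}) imply that, for every $t\leq T$,
\[
g(x^t)\leq c+4\sigma+\ell_t+\mu/2\leq c+5\sigma+o(1)<\rho\leq\rho g^\star.
\]
The policy therefore fails with probability $1-o(1)$, and none of our estimates depends on the policy. \hfill$\square$

\section{Proof of Theorem \ref{linear}}
\label{appLinear}

\subsection{Lower bound}

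Choose $0<\sigma\leq1/4$ with $(\theta+5\sigma)/(1+\theta-\sigma)<\rho$, and let $m=\sigma N/4$. Choose the constant $\omega$ so that $P(|\xi_i|\leq\sigma)\geq e^{-\sigma^2/32}$. Then choose $0<c<1$ so that $\frac t2\ln\frac{4e}{t\omega^2}\leq\sigma^2/32$ for all $0<t\leq c$.

Draw the data of Appendix~\ref{appTools} conditioned on $\|\xi\|_\infty\leq\sigma$, and set
\[
h(x)=\theta(1+2\sigma)+w\cdot y(x),\qquad g(x)=\min\{2|x|,h(x)\},\qquad g_i(x)=\frac{x_i}{|x|}\,g(x),
\]
with $g_i(0)=0$. These are the reports of Lemma~\ref{pool} for the shares $\phi=\theta(1+2\sigma)x$. The shares satisfy (\ref{shares}) because $w_iy_i\leq(1+2\sigma)x_i$, so the system is $\theta$-fair.

With probability $1-o(1)$, we have $|S|\geq(1-\sigma)m$. Giving at least $1/\max\{m,|S|\}$ to each star, and spending the whole budget, then shows that $g^\star\geq1+\theta-\sigma$. On the other hand, $g(x)\leq\theta+4\sigma+y(S)$ for all $x\in B$. To reach $\rho$, a policy must therefore choose a budget with $y(S)\geq\sigma$.

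Each report is determined by $x$ and by the single measurement $y(x)\cdot(s+\xi)$. Fix the seed, and apply Lemma~\ref{measure} with $M=\lfloor cN\rfloor$, $\tau=\sigma/4$ and $\nu=\sigma$. The conditioning on $\xi$ costs a factor of at most $e^{\sigma^2N/32}$. Hence each of the first $M$ budgets has $y(S)\geq\sigma$ with probability at most
\[
e^{\sigma^2N/32}\,e^{\sigma^2N/32}\,e^{-\sigma^2N/8}=e^{-\sigma^2N/16}.
\]
By a union bound, the policy succeeds within $M$ calls with probability $o(1)$. Thus $T_N(\rho,\theta)>cN$.

\subsection{Upper bound}

We use the following result of Audibert, Bubeck and Lugosi \cite{ABL}, in the case of a single action per round. In each of $n$ rounds, an algorithm chooses a probability vector $x^k$ on $N$ indices, draws $I_k$ from it, and sees only the entry $I_k$ of a gain vector $v^k\in[0,K]^N$. The vector $v^k$ may depend on the earlier rounds, but not on $I_k$. There is such an algorithm for which
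\begin{equation}
\E\sum_{k=1}^n\left(v_i^k-x^k\cdot v^k\right)\leq2K\sqrt{2Nn}\qquad\text{for every }i.
\label{bandit}
\end{equation}

Let $\delta=(1-\rho)/12$. The policy first runs the rule of Theorem~\ref{upper} with target $\theta/3$, which takes $O(\log N)$ calls. Let $g_0$ be the largest productivity seen, and put $K=3g_0/(\theta^2\delta)$. In units where $g^\star=1$,
\[
\frac1{\theta\delta}\leq K\leq\frac3{\theta^2\delta}.
\]
The policy then runs the above algorithm for $n=\lceil72N/(\theta\delta)^4\rceil$ rounds, so that the right-hand side of (\ref{bandit}) is at most $\delta n$.

In round $k$, draw a fresh $u$ uniformly from $[0,1/N]^N$, and let $z^k=(1-\delta)x^k+\delta u\in B$. Define the gains by
\[
v_i^k=\min\left\{K,\ \frac N\delta\Big[g\big(z^k|_{u_i=1/N}\big)-g\big(z^k|_{u_i=0}\big)\Big]\right\}.
\]
Each round takes three calls: two to evaluate $v^k_{I_k}$, and one at $z^k$. The total number of calls is $O(N)$.

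Almost surely $z^k$ is an interior point of $B$ at which the concave function $g$ is differentiable. The difference quotient above is the average of $\partial_ig(z^k)$ over $u_i$. By Jensen's inequality, conditionally on the past,
\begin{equation}
\E\min\{K,\partial_ig(z^k)\}\leq\E\,v_i^k\leq\E\,\partial_ig(z^k).
\label{sandwich}
\end{equation}
Apply (\ref{split}) at $z^k$, with $H=\{i:\partial_ig(z^k)>K\}$. Since $1/\theta\leq\delta K$, we get
\begin{equation}
1-g(z^k)+z^k\cdot\nabla g(z^k)\leq\sum_i(b_i+\delta a_i)\min\{K,\partial_ig(z^k)\}.
\label{truncated}
\end{equation}

Let $A$ be the expected average of $z^k\cdot\nabla g(z^k)$ over the $n$ rounds. By concavity, $z^k\cdot\nabla g(z^k)\leq g(z^k)-g(0)\leq1$, so $A\leq1$. Since $z^k\geq(1-\delta)x^k$, equation (\ref{sandwich}) bounds the expected average of $x^k\cdot v^k$ by $A/(1-\delta)$. Averaging (\ref{truncated}) and using (\ref{bandit}) and (\ref{sandwich}), we find
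\[
\frac1n\sum_k\E\left[1-g(z^k)\right]\leq(1+\delta)\left(\frac A{1-\delta}+\delta\right)-A\leq6\delta.
\]
By Markov's inequality, $\max_kg(z^k)<\rho$ has probability at most $6\delta/(1-\rho)=1/2$. \hfill$\square$

\section{Proof of Theorem \ref{robust}}
\label{appNoise}

Let $r_i^k=g_i^k/(x_i^kg^k)$ and $\hat r_i^k=\hat g_i^k/(x_i^k\hat g^k)$, and define
\[
R_i^k=\frac{r_i^k}{\kappa+\beta Vr_i^k},\qquad P_k=b^k\cdot R^k,\qquad Q_k=a^k\cdot R^k.
\]
Fix $k$, condition on the past and drop the index $k$. Put $Z=x_i\hat g+\beta\hat g_i$. The inequality $\ln(1+t)\geq t/(1+t)$, the Cauchy--Schwarz inequality and (\ref{moments}) give, for $g_i>0$,
\begin{equation}
\frac1\beta\,\E\ln(1+\beta\hat r_i)\geq\E\,\frac{\hat g_i}Z\geq\frac{g_i^2}{\E\,\hat g_iZ}\geq R_i.
\label{growth}
\end{equation}
If $g_i=0$, then $R_i=0$ and the bound is trivial.

By (\ref{ruleNoise}), we have $-L\leq\ln x_i^k\leq0$, where $L=\ln(3N/\beta^2)$. We also have
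\[
\ln(1+\beta\hat r_i^k)\leq\ln x_i^{k+1}-\ln x_i^k+\beta+\beta^2.
\]
Summation by parts gives $\sum_{k\leq T}\sum_ib_i^k(\ln x_i^{k+1}-\ln x_i^k)\leq L(1+T\Delta)$, and likewise for $a^k$. Together with (\ref{growth}), this yields
\begin{equation}
\frac1T\sum_k\E P_k\leq1+\epsilon,\qquad\frac1T\sum_k\E Q_k\leq1+\epsilon.
\label{PQ}
\end{equation}

The minimum of two numbers is at most any weighted mean of them. Using the weights $\beta Vr_i$ and $\kappa$, we get
\[
\min\{a_i,Gb_ir_i\}\leq(\beta Va_i+\kappa Gb_i)R_i.
\]
Lemma~\ref{key} now gives $\theta(1-G_k)\leq\beta VQ_k+\kappa G_kP_k$, and hence
\[
G_k\geq\frac\theta{\theta+\kappa P_k}-\frac{\beta V}\theta\,Q_k.
\]
The first term is a convex, decreasing function of $P_k$. The theorem follows from Jensen's inequality and (\ref{PQ}). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Hicks} D. Hicks, \emph{Performance-based university research funding systems}, Research Policy \textbf{41}, 251 (2012).
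\bibitem{NB} M. Navascu\'es and C. Budroni, \emph{Theoretical research without projects}, arXiv:1810.11387.
\bibitem{Vetta} A. Vetta, \emph{Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions}, Proc.\ FOCS (2002).
\bibitem{Rough} T. Roughgarden, \emph{Intrinsic robustness of the price of anarchy}, J. ACM \textbf{62}(5) (2015).
\bibitem{AKS} I. Anagnostides, A. Kalavasis and T. Sandholm, \emph{Barriers to welfare maximization with no-regret learning}, arXiv:2411.01720.
\bibitem{Prod} N. Cesa-Bianchi, Y. Mansour and G. Stoltz, \emph{Improved second-order bounds for prediction with expert advice}, Mach.\ Learn.\ \textbf{66}, 321 (2007).
\bibitem{SB} L. Orseau, T. Lattimore and S. Legg, \emph{Soft-Bayes: Prod for mixtures of experts with log-loss}, arXiv:1901.02230.
\bibitem{Nem} A. Nemirovski, \emph{On parallel complexity of nonsmooth convex optimization}, J. Complexity \textbf{10}, 451 (1994).
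\bibitem{DG} J. Diakonikolas and C. Guzm\'an, \emph{Lower bounds for parallel and randomized convex optimization}, arXiv:1811.01903.
\bibitem{Rivest} R. Rivest, A. Meyer, D. Kleitman, K. Winklmann and J. Spencer, \emph{Coping with errors in binary search procedures}, J. Comput.\ Syst.\ Sci.\ \textbf{20}, 396 (1980).
\bibitem{ACD} E. Arias-Castro, E. Cand\`es and M. Davenport, \emph{On the fundamental limits of adaptive sensing}, IEEE Trans.\ Inf.\ Theory \textbf{59}, 472 (2013).
\bibitem{BDK} M. Babaioff, S. Dobzinski and R. Kupfer, \emph{Simplicity in auctions revisited: the primitive complexity}, arXiv:2207.09853.
\bibitem{HW} M. Herbster and M. Warmuth, \emph{Tracking the best expert}, Mach.\ Learn.\ \textbf{32}, 151 (1998).
\bibitem{Nesterov} Yu. Nesterov, \emph{Smooth minimization of non-smooth functions}, Math.\ Program.\ \textbf{103}, 127 (2005).
\bibitem{ABL} J.-Y. Audibert, S. Bubeck and G. Lugosi, \emph{Regret in online combinatorial optimization}, Math.\ Oper.\ Res.\ \textbf{39}, 31 (2014), arXiv:1204.4710.
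\end{thebibliography}

\end{document}
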